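\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\FT}{\mathrm{FT}}
\newcommand{\en}{\mathrm{en}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pstop}{\mathrm{stop}}
\newcommand{\pass}{\mathrm{pass}}
\newcommand{\coin}{\mathrm{coin}}
\newcommand{\coffee}{\mathrm{coffee}}
\newcommand{\tea}{\mathrm{tea}}
\newcommand{\go}{\mathrm{go}}
\newcommand{\ch}{\mathbin{\Box}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\EF}{\mathsf{EF}\,}
\newcommand{\EG}{\mathsf{EG}\,}
\newcommand{\AG}{\mathsf{AG}\,}
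\newcommand{\until}{\mathbin{\mathsf{U}}}

\title{Deciding Which Temporal Formulae Are Equivalent to\\ Failure Trace Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking and model-based testing can be combined when the
specifications of one can be converted into those of the other. Bruda,
Singh, Uddin, Zhang, and Zuo stated that computation tree logic (CTL)
and failure trace testing are equivalent in this sense. We show that
both directions of the statement fail, and we prove an exact
replacement. We consider may testing of finite-state, possibly
divergent processes over a finite alphabet. A property is a finite
Boolean combination of finite-state failure trace tests if and only if
it is definable in the alternation-free $\mu$-calculus and invariant
under failure trace equivalence. In particular, every invariant CTL
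formula, read through the De~Nicola--Vaandrager conversion, can be
replaced by tests. Deciding whether a formula is invariant, is
equivalent to one test, or is equivalent to a Boolean combination of
tests is EXPTIME-complete for CTL and the $\mu$-calculus, and
2EXPTIME-complete for CTL*. The tests are constructed within the same
bounds. They may need $2^{n^{\Omega(1)}}$ states for a CTL formula with
$n$ distinct subformulae.

\medskip\noindent
\textbf{Keywords:} model checking, model-based testing, failure trace,
computation tree logic, $\mu$-calculus, invariance, computational
complexity
\end{abstract}

\section{Introduction}

A reactive system can be verified by inspecting a model of it or by
interacting with it. Model checking takes the first route: a formula of
temporal logic is evaluated on the state graph of the system.
Model-based testing takes the second: a test is run alongside the
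system, and only their interaction is observed. Failure trace tests
\cite{langerak} are strong observers of this kind, for they notice when
the system refuses everything they offer and can continue afterward.

A large system may have logical requirements for some components and
tests for others. It is then useful to know when one kind of
specification can be exchanged for the other, and at what cost. The main
theorem of Bruda, Singh, Uddin, Zhang, and Zuo \cite{bruda} says that the
exchange is always possible between CTL and failure trace tests. It is
stated for two conversions of processes into Kripke structures: a
compact one called $\KK$, and one called $\XX$ that follows De~Nicola and
Vaandrager \cite{dnv}.

That theorem is false in both directions, under both conversions
(Theorem~\ref{th-false}). A formula may separate two processes that no
test separates, and a test may count modulo two, which CTL cannot do.
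We determine in this paper what holds instead. The alphabet is finite,
processes are finite-state and may have cycles of internal actions, and
passing a test means that some run succeeds. We call a formula
\emph{invariant} if it never separates two processes with the same
failure traces, and we call a finite Boolean combination of tests a
\emph{suite}. Our results, collected in Theorem~\ref{th-main}, are the
following.

\begin{enumerate}
\item The invariant formulae of the alternation-free $\mu$-calculus and
the suites of finite-state tests have the same expressive power, with
algorithmic conversions both ways. This logic contains CTL read through
$\XX$. For such CTL formulae the obvious necessary condition for being
replaceable by tests is therefore sufficient, and finitely many tests
are enough. We also identify the formulae for which one test is enough.

\item Invariance is decidable, and so is the existence of an equivalent
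test or suite. These problems are EXPTIME-complete for CTL under either
conversion and for the full $\mu$-calculus. They are 2EXPTIME-complete
for CTL*. The algorithm returns the tests whenever they exist, and these
are correct for infinite-state processes too.

\item No conversion from CTL (read through $\XX$, with shared
subformulae counted once) has output of polynomial size. Even a formula
equivalent to one test may force every equivalent suite to have
$2^{n^{\Omega(1)}}$ states.
\end{enumerate}

Invariance speaks about all the pairs of processes with equal failure
traces, and comparing the traces of even one pair calls for a subset
construction. Our algorithm rests on the observation that this
comparison splits into steps that each track only two states. A formula
that is not invariant must change its value at one such step, and this
can be expressed as a satisfiability problem of polynomial size.

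Section~\ref{s-prelim} fixes the definitions and Section~\ref{s-prev}
discusses related results. Section~\ref{s-constr} develops two
constructions on processes, which Section~\ref{s-main} uses to prove the
main theorem. Section~\ref{s-concl} concludes. We reserve the name
Proposition for known results.

\section{Preliminaries}
\label{s-prelim}

The set $A$ of visible actions is finite and is part of the input of
every algorithm. The internal action is $\tau$, and $\alpha$ ranges over
$A\cup\{\tau\}$. The empty word is $\varepsilon$. By ``exponential'' we
mean $2^{n^{O(1)}}$.

\subsection{Labeled Transition Systems and Failure Traces}

A \emph{process} is a labeled transition system (LTS) over
$A\cup\{\tau\}$ with an initial state. It has finitely many states unless
we say otherwise. We identify a state with the process that starts
there. The set of labels of the transitions leaving $s$ is $\en(s)$, and
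$s$ is \emph{stable} if $\tau\notin\en(s)$. In particular a state with a
$\tau$-loop is unstable.

The process $\pstop$ has no transitions. The process $\alpha;p$ has a
fresh initial state with one transition, labeled $\alpha$, to $p$. The
process $p\ch q$ has a fresh initial state with the outgoing transitions
of both $p$ and $q$. Internal choice is $p\sqcap q=(\tau;p)\ch(\tau;q)$.

Let $O=A\cup2^A$. A finite path \emph{yields} the words over $O$ obtained
by listing its visible actions and inserting, at each visit to a stable
state $s$, any number of \emph{refusals} $X\subseteq A\setminus\en(s)$.
For a set $U$ of states, $\post_v(U)$ is the set of last states of the
paths that start in $U$ and yield $v$. We also write $\post_\tau$ for
$\post_\varepsilon$, and $\post_v(p)$ for $\post_v(\{p\})$. The
\emph{failure traces} of $p$ form the set
\[
\FT(p)=\{v\in O^*:\post_v(p)\neq\emptyset\}.
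\]
We write $p\sqsubseteq q$ if $\FT(p)\subseteq\FT(q)$, and $p\simeq q$ if
the two sets are equal. Note that $\FT(p\sqcap q)=\FT(p)\cup\FT(q)$. The
same holds for $p\ch q$ when both $p$ and $q$ are unstable.

The \emph{full trace} of a path is obtained by inserting
$A\setminus\en(s)$ exactly once at each visit to a stable state $s$.
Refusals can be shrunk, repeated, and dropped. Hence, if the full trace
of a path belongs to $\FT(q)$, so does every word that the path yields.

\begin{definition}
A \emph{property} is a set $P$ of processes; we write $P(p)$ for
$p\in P$. It is \emph{invariant} if $p\simeq q$ implies
$P(p)\Leftrightarrow P(q)$. It is \emph{monotone} if $p\sqsubseteq q$ and
$P(p)$ imply $P(q)$. It is \emph{additive} if
$P(p\sqcap q)\Leftrightarrow P(p)\lor P(q)$ for all $p$ and $q$.
\end{definition}

\subsection{Failure Trace Testing}

A \emph{test} \cite{langerak,bruda} is a possibly infinite LTS that may
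use two more labels: $\gamma$ for success and $\theta$ for deadlock
detection. We put $\pass=\gamma;\pstop$. When a process and a test run
together they synchronize on the actions in $A$. Each performs $\tau$ on
its own, and the test performs $\gamma$ on its own, which ends the run.
The test can also take a $\theta$-transition on its own, but only if no
move of the other kinds is possible. The process \emph{passes} the test
if some run ends with $\gamma$. This is may testing, the notion used in
the main theorem of \cite{bruda}.

The following is Langerak's correspondence between tests and failure
traces. We recall its proof because we use the constructions, and
because in our notation the empty refusal records stability, as the rule
for $\theta$ requires.

\begin{proposition}[\cite{langerak}]
\label{p-tests}
For each test $t$ there is a word automaton over $O$, on the same states
as $t$, whose language $W(t)$ is such that $p$ passes $t$ iff
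$\FT(p)\cap W(t)\neq\emptyset$. Conversely, a finite automaton for
$W\subseteq O^*$ can be converted in polynomial time into a finite-state
test that $p$ passes iff $\FT(p)\cap W\neq\emptyset$. Both statements
also hold for infinite-state $p$.
\end{proposition}

\begin{proof}
A $\theta$-transition from a test state $u$ can fire iff $u$ enables
neither $\tau$ nor $\gamma$, the current process state is stable, and it
enables no action in $\en(u)\cap A$. So relabel the $\theta$-transitions
of such states $u$ with $\en(u)\cap A$ and delete the other
$\theta$-transitions. Read $\tau$ as $\varepsilon$, and accept in the
states that enable $\gamma$.

For the converse, give a $\gamma$-transition to each accepting state.
Replace each transition $u\tr{X}u'$ with a $\tau$-transition to a new
state that has a $\theta$-transition to $u'$ and an $a$-transition to
$\pstop$ for every $a\in X$.
\end{proof}

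Thus $p\simeq q$ iff $p$ and $q$ pass the same tests. A property is
invariant exactly when the outcomes of all the tests together determine
it.

\begin{definition}
A \emph{suite} is a finite Boolean combination of tests. It defines a
property by reading each test $t$ as ``$p$ passes $t$''. A suite is
\emph{positive} if it has no negations. A formula and a suite (or a test)
are \emph{equivalent} if they define the same property.
\end{definition}

By Proposition~\ref{p-tests}, suites are invariant, positive suites are
monotone, and single tests are moreover additive.

\subsection{Temporal Logic and Automata}

We use CTL and CTL* with their standard semantics over Kripke structures
with a total transition relation. The operators $\mathsf{EX}$,
$\mathsf{EG}$, and $\mathsf{EU}$ suffice for CTL. The size of a formula is
its number of distinct subformulae. A formula defines a property of
processes through either of the two conversions of \cite{bruda}.

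\begin{itemize}
\item $\XX(p)$ contains the states of $p$, labeled with a special
proposition $\Delta$. A transition $s\tr{\tau}s'$ becomes an edge. A
transition $s\tr{a}s'$ becomes two edges through a new state labeled $a$.
States without successors get an edge to an unlabeled sink with a loop.
Formulae are evaluated at $p$. They may mention $\Delta$, so the skipping
of $\Delta$-states used in \cite{bruda} can be written explicitly.

\item $\KK(p)$ has a state $\langle s,a\rangle$ labeled $a$ whenever
$\post_a(s)\ne\emptyset$. If there is no such $a$ it has an unlabeled
state $\langle s,\emptyset\rangle$ with a loop. There is an edge from
$\langle s,a\rangle$ to $\langle s',x\rangle$ whenever $s'\in\post_a(s)$.
This is the form of $\KK$ drawn in \cite[Figure~1]{bruda}, with at most
one action per state. The outermost Boolean connectives of a formula are
evaluated as usual, and each of their arguments is true if it holds in
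some state $\langle p,x\rangle$.
\end{itemize}

We represent formulae of the modal $\mu$-calculus by alternating parity
automata \cite{wilke}, called simply \emph{automata}. An automaton has a
finite set $Z$ of states and an initial state $z_0$. Each state has a
natural number as its priority, and an instruction of one of the forms
\[
\top,\qquad\bot,\qquad z_1\lor z_2,\qquad z_1\land z_2,\qquad
\langle\alpha\rangle z',\qquad[\alpha]z'.
\]
Eve and Adam play on pairs $(s,z)$, where $s$ is a state of an LTS. Eve
wins at $\top$ and Adam at $\bot$. Eve chooses the disjunct at $\lor$ and
the $\alpha$-successor of $s$ at $\langle\alpha\rangle$, and Adam makes
the choices at $\land$ and $[\alpha]$. Here $\tau$ is treated like any
other label. A player who cannot move loses. Eve wins an infinite play
iff the largest priority seen infinitely often is even. The automaton
accepts $p$ if Eve wins from $(p,z_0)$. Automata on Kripke structures are
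similar and can also check propositions.

An automaton is \emph{weak} if no instruction leads to a state of larger
priority. Weak automata represent the \emph{alternation-free}
$\mu$-calculus \cite{kvw,kv}.

\begin{proposition}
\label{p-aut}
\leavevmode
\begin{enumerate}
\item \textup{\cite{ej91,wilke}} Each position is won by one of the
players, and each player has one positional strategy that wins from all
of that player's winning positions. Automata do not separate bisimilar
processes. Automata and weak automata are closed under Boolean operations
in polynomial time.
\item \textup{\cite{ej99,wilke}} Whether an automaton accepts some LTS is
decidable in exponential time. If it does, then it accepts a finite one.
\item \textup{\cite{ms,vardi98,ej99}} On labeled trees of polynomial
arity with exponentially many labels, an automaton can be converted in
exponential time into a nondeterministic parity tree automaton with
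polynomially many priorities. Nonemptiness of a nondeterministic parity
tree automaton of size $m$ with $k$ priorities is decidable in time
$(mk)^{O(k)}$, and a nonempty one accepts a regular tree.
\item \textup{\cite{kvw}} On Kripke structures, a CTL formula can be
converted into a weak automaton in polynomial time, and a CTL* formula
into an automaton in exponential time.
\end{enumerate}
\end{proposition}

We often use a standard \emph{substitution} on automata. Let $J$ be a
finite set, and suppose that from each LTS we derive a structure with
states $(s,i)$, $i\in J$. Suppose that its $\alpha$-transitions from
$(s,i)$ to $(s',j)$ are described by a program $\pi_{\alpha,i,j}$ of
propositional dynamic logic, that is, by a regular expression over labels
and state conditions. An automaton for the derived structure then gives,
in polynomial time, an automaton for the original LTS. It has a copy
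$(z,i)$ of each state, in which $\langle\alpha\rangle z'$ is replaced by
$\bigvee_j\langle\pi_{\alpha,i,j}\rangle(z',j)$, and dually for boxes.
The programs are traced by auxiliary states, of priority 1 in diamonds
and 0 in boxes, after all the original priorities are raised by 2. If no
program contains a star, the auxiliary states have no cycles among
themselves. They can then inherit the priority of $z$, so weakness is
preserved.

Both conversions have this form. For $\KK$ the programs are
$\tau^*a\tau^*$, followed by a check that the target state exists. For
$\XX$ we take $J=A\cup\{\Delta,\mathrm{sink}\}$ and represent the state
inserted into $s\tr{a}s'$ by $(s',a)$. This gives a structure bisimilar
to $\XX(p)$ and needs no star. Therefore \emph{a CTL formula gives a weak
automaton of polynomial size when read through $\XX$, and an automaton of
polynomial size when read through $\KK$. A CTL* formula gives an
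automaton of exponential size in both cases.} These translations are
valid for infinite-state processes as well.

\section{Previous Work}
\label{s-prev}

The problem and the two conversions come from \cite{bruda}. The closest
other work that we know is that of Cerone and Hennessy \cite{ch}. They
identify syntactic fragments of recursive Hennessy--Milner logic that
have exactly the power of may tests and of must tests, without deadlock
detection. We instead start from an arbitrary formula and decide whether
it can be tested. To our knowledge neither the decidability of failure
trace invariance nor the characterization in Theorem~\ref{th-main} has
been published.

Related questions have a long history for Kripke structures. Clarke and
Draghicescu \cite{cd} characterized the CTL* formulae that are
expressible in linear temporal logic (LTL). Grumberg and Kurshan
\cite{gk} separated three degrees of linearity; our invariant and
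monotone properties are failure trace analogues of their equi-linear and
(negated) sub-linear formulae. The opposite direction, from LTL to
branching time, was studied for universal CTL \cite{maidl,boj}, for the
alternation-free $\mu$-calculus \cite{kv}, and recently for CTL with past
\cite{bdmmp}. For finite forests, Boja\'nczyk, Straubing, and Walukiewicz
\cite{bsw} describe Boolean combinations of path properties by algebraic
identities. The model for theorems that identify the invariant part of a
logic is that of Janin and Walukiewicz \cite{jw}, for bisimulation.

Our proofs borrow several ideas. Simulations in which one side keeps
several states are due to Etessami \cite{etessami}. The subset
construction restricted to small sets was studied by Kuperberg and
Majumdar \cite{km}. Bagnol and Kuperberg \cite{bk} showed, for a
different game, that two tokens are as good as any number. The idea that
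a single state of a tree automaton represents a whole residual of a path
language goes back to Kupferman, Safra, and Vardi \cite{ksv}. Our
counterexamples adapt classical ones \cite{glabbeek,wolper}, and our size
bound uses a theorem of Tardos \cite{tardos}.

\section{Two Constructions on Processes}
\label{s-constr}

The first construction splits failure trace inclusion into simple steps.
The second shows that, up to $\simeq$, a weak automaton cannot tell a
process from one that performs boundedly many visible actions.

\subsection{Comparing Failure Traces Two States at a Time}

\begin{definition}
\label{d-two}
We write $p\preceq q$ if there is a relation $R$ between states of $p$
and nonempty sets of at most two states of $q$ such that $p\,R\,\{q\}$,
and whenever $s\,R\,U$:
\begin{enumerate}
\item[(i)] if $s$ is stable then $\en(u)\subseteq\en(s)$ for all $u\in U$;
\item[(ii)] if $s\tr{\alpha}s'$ then $s'\,R\,U'$ for some $U'$ in which
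every state is an $\alpha$-successor of a state in $U$.
\end{enumerate}
\end{definition}

If $p\preceq q$ then $p\sqsubseteq q$. Indeed, (ii) gives a sequence of
sets along any path of $p$. Choosing predecessors backward from the last
set, we get a path of $q$ with the same labels. By (i) it yields every
word that the first path yields.

For $k\geq1$ we define a process $D_k(q)$. It has a state $(U,0)$ for
every nonempty set $U$ of at most $k$ states of $q$. It also has a state
$(U,1)$ if all the members of $U$ are stable. The initial state is
$(\{q\},0)$, and the transitions are
\[
(U,i)\tr{\alpha}(U',j)\quad\text{iff}\quad
U'\subseteq\post_\alpha(U)\ \text{ and }\ (\alpha\neq\tau\text{ or }i=0).
\]
Each $(U,0)$ has a $\tau$-loop. Each $(U,1)$ is stable and enables
exactly $\bigcup_{u\in U}\en(u)$, so a set refused there is refused by
every member of $U$. Induction along a path now gives
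\begin{equation}
\label{e-sound}
(U,i)\in\post_v(D_k(q))\quad\Longrightarrow\quad U\subseteq\post_v(q).
\end{equation}
Hence $D_k(q)\sqsubseteq q$. Conversely, after an initial $\tau$ step
$D_k(q)$ can follow any path of $q$ through the states $(\{s\},i)$, with
$i=1$ iff $s$ is stable. Therefore $D_k(q)\simeq q$.

\begin{lemma}
\label{l-chain}
If $p\sqsubseteq q$ and $q$ has $k$ states, then
\[
D_1(p)\preceq D_k(q)\preceq D_{k-1}(q)\preceq\dots\preceq D_1(q).
\]
\end{lemma}

\begin{proof}
Let $p'=D_1(p)$. This process is unstable, and $p'\sqsubseteq q$. Relate
$p'$ to $\{(\{q\},0)\}$. For every path from $p'$ with last state $s$ and
full trace $v$, also relate $s$ to $\{(\post_v(q),i)\}$, where $i=1$ iff
$s$ is stable. The set $\post_v(q)$ is nonempty because $p'\sqsubseteq q$.
If $s$ is stable then $v$ ends with $A\setminus\en(s)$, so every
$u\in\post_v(q)$ is stable and has $\en(u)\subseteq\en(s)$. Thus the
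state $(\post_v(q),i)$ exists and (i) holds. If the path is extended by
$s\tr{\alpha}s'$, its new full trace $v'$ satisfies
$\post_{v'}(q)\subseteq\post_\alpha(\post_v(q))$, and $\alpha=\tau$ forces
$i=0$. This gives (ii). The initial pair is covered by the case
$v=\varepsilon$. Hence $p'\preceq D_k(q)$.

We now show that $D_{m+1}(q)\preceq D_m(q)$ for all $m\geq1$. Relate
$(U,i)$ to $\{(U_1,i),(U_2,i)\}$ whenever $U=U_1\cup U_2$ and $U_1$, $U_2$
are nonempty, possibly equal sets of size at most $m$. The initial states
are related, and (i) is clear. Let $(U,i)\tr{\alpha}(U',j)$, so that
$U'\subseteq\post_\alpha(U_1)\cup\post_\alpha(U_2)$. If $U'$ is contained
in one of these two sets, write $U'=U'_1\cup U'_2$ with nonempty parts of
size at most $m$; this is possible because $m+1\leq2m$. Otherwise take
$U'_l=U'\cap\post_\alpha(U_l)$ for $l=1,2$. These are proper subsets of
$U'$ that cover it, so they are nonempty and have size at most $m$. In
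both cases each $(U'_l,j)$ is an $\alpha$-successor of $(U_1,i)$ or of
$(U_2,i)$, which proves (ii).
\end{proof}

\subsection{Types and Bounded Approximations}

Fix an automaton with set of states $Z$. We assume that for each $\alpha$
it has a state expressing $\langle\alpha\rangle\top$, adding one if
needed. The \emph{type} of a process $s$ is
\[
\tp(s)=\{z\in Z:\text{Eve wins from }(s,z)\}.
\]
By a type we always mean the type of some process. We use three facts.
\begin{enumerate}
\item[(T1)] $\tp(s)$ determines $\en(s)$ and whether $s$ is accepted.
\item[(T2)] $\tp(s)$ is determined by the sets
$\{\tp(s'):s\tr{\alpha}s'\}$, and can be computed from them in
exponential time. Among the states with a $\tau$-loop, the type is also
determined by these sets with the loop left out.
\item[(T3)] The types can be listed in exponential time. So can the
transitions of the \emph{type graph} $\mathcal N$, which is the LTS with
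$T\tr{\alpha}T'$ iff some process of type $T$ has an $\alpha$-successor
of type $T'$.
\end{enumerate}
Fact (T1) is immediate. For (T2), stop the game as soon as it follows one
of the listed transitions, and award the play to the winner of the
position reached. This does not change the winner of any $(s,z)$, and the
game that remains depends only on the given sets. For (T3), ``the type is
$T$'' is a Boolean combination of states of the automaton. Each of the
exponentially many questions is thus an instance of
Proposition~\ref{p-aut}(2) of polynomial size.

A process is \emph{bounded} if there is a bound on the number of visible
actions on its paths. A bounded process has finitely many full traces.

\begin{lemma}
\label{l-approx}
Suppose that the automaton is weak. For every process $p$ there are a
process $p'\simeq p$ and a bounded process $p^\circ\sqsubseteq p$ with
$\tp(p')=\tp(p^\circ)$.
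\end{lemma}

\begin{proof}
For every state $s$ of $p$ we create states $[s,n]$ for $n\geq0$ and
$(s,n)$ for $n\geq1$, with the transitions
\[
[s,n]\tr{\tau}[s,n],\qquad
[s,n]\tr{\tau}(s,m)\ \text{ for }1\leq m\leq n,\qquad
(s,n)\tr{\alpha}[s',n-1]\ \text{ for }s\tr{\alpha}s'.
\]
We call these states \emph{old}. Each reaches finitely many states and is
bounded. By (T2) the type of $[s,n]$ is determined by the set of types of
$(s,1),\dots,(s,n)$, and this set grows with $n$. So there is an $N$ such
that
\begin{equation}
\label{e-stab}
\tp([s,N])=\tp([s,N+1])\quad\text{for every state $s$ of $p$.}
\end{equation}

Let $k=|Z|$. For every $s$ we add \emph{new} states $s_0,\dots,s_k,s_*$,
with
\[
s_0\tr{\tau}s_1\tr{\tau}\cdots\tr{\tau}s_k\tr{\tau}s_*,\qquad
s_*\tr{\alpha}s'_0\ \text{ for }s\tr{\alpha}s'.
\]
Each of $s_0,\dots,s_k$ also gets a $\tau$-transition to every successor
of $[s,N+1]$, including $[s,N+1]$ itself. No transition leads from an old
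state to a new one. With $s$ the initial state of $p$, we put $p'=s_0$
and $p^\circ=[s,N]$.

Erasing the steps that leave states of the form $[s,n]$ or $s_i$,
$0\le i\le k$, turns any path into a path of $p$. These states are
unstable, while $(s,n)$ and $s_*$ enable the same labels as $s$. Hence
$p^\circ\sqsubseteq p$ and $p'\sqsubseteq p$. Every path of $p$ can be
followed through the new states, so $p'\simeq p$.

Put $h(s_i)=[s,N+1]$ for $0\leq i\leq k$, and $h(s_*)=(s,N+1)$. We claim
that $\tp(y)=\tp(h(y))$ for every new state $y$. By (\ref{e-stab}) this
proves the lemma.

Take the player who wins from $(h(y),z)$. We assume that it is Eve, the
argument for Adam being symmetric. Let $\sigma$ be her positional winning
strategy on the old states. From $(y,z)$ she plays as follows. At a new
state she makes the choice that $\sigma$ makes at its image under $h$. If
this choice is a transition and she is at some $s_i$, she moves to the
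old state that $\sigma$ prescribes. If she is at $s_*$ and $\sigma$ moves
to $[s',N]$, she moves to $s'_0$. On old states she follows $\sigma$.

As long as the play is at a new state, the image of the current position
is winning for Eve. Indeed, a move of either player that keeps the
process state or that leaves some $s_i$ maps to a legal move; the step
from $s_i$ to $s_{i+1}$ maps to the $\tau$-loop. The moves from $s_*$ to
$s'_0$ correspond to the moves from $(s,N+1)$ to $[s',N]$, and $[s',N]$
has the type of $h(s'_0)$ by (\ref{e-stab}). Consequently Eve wins the
finite plays and the plays that reach an old state. She also wins the
infinite plays that eventually remain at one new state, since a tail of
such a play maps to a play that follows $\sigma$.

Any other play traverses a complete chain $s_0,\dots,s_k$ infinitely many
times. Since the automaton is weak, the priority is eventually constant.
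Consider a traversal after that point. The play enters two of the $k+1$
states of the chain in the same automaton state. The segment between
these two moments maps to a cycle of the game at $[s,N+1]$. This cycle
follows $\sigma$ from a position winning for Eve, so she wins the play
that repeats it forever. The constant priority is therefore even, and Eve
wins the original play too.
\end{proof}

\section{The Formulae That Are Equivalent to Failure Trace Tests}
\label{s-main}

We can now state our main result. Recall that $A$ is finite and that
processes are finite-state and may contain $\tau$-cycles. Tests may be
infinite unless they are said to be finite-state.

\begin{theorem}
\label{th-main}
\leavevmode
\begin{enumerate}
\item A property is defined by a suite of finite-state tests if and only
if it is invariant and definable in the alternation-free $\mu$-calculus.

\item Let $f$ be a CTL formula read through $\XX$, or any formula of the
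alternation-free $\mu$-calculus. Then $f$ is equivalent to a suite iff it
is invariant, to a positive suite iff it is monotone, and to a single
test iff it is invariant and additive.

\item Consider the five problems of deciding whether a formula is
invariant, is monotone, is equivalent to a suite, is equivalent to a
positive suite, and is equivalent to a test. Each is EXPTIME-complete for
CTL and for the $\mu$-calculus, and 2EXPTIME-complete for CTL*. Here CTL
and CTL* may be read through either $\KK$ or $\XX$. When the required
suite or test exists, a finite-state one can be computed within the same
time bound. It agrees with the formula on infinite-state processes too.

\item There are $\epsilon>0$ and CTL formulae of arbitrarily large size
$n$ (read through $\XX$, over growing alphabets) that are equivalent to a
test, and for which the tests of any equivalent suite have at least
$2^{n^\epsilon}$ states in total.
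\end{enumerate}
\end{theorem}

\begin{proof}
All the formulae can be converted into automata as in
Section~\ref{s-prelim}, and those of Items~1 and~2 into weak automata.
The conditions in these two items are necessary by
Proposition~\ref{p-tests} and Lemma~\ref{l-test-aut}. They are sufficient
by Lemmata~\ref{l-suite} and~\ref{l-weak}.

For Item~3, Lemma~\ref{l-decide} decides invariance, monotonicity, and
additivity. Lemmata~\ref{l-suite} and~\ref{l-closed} then decide the other
three problems and construct the tests. The time is exponential in the
size of the automaton. The extension to infinite-state processes is in
Lemma~\ref{l-test-aut}, and hardness is Lemma~\ref{l-hard}. Item~4 is
Lemma~\ref{l-size}.
\end{proof}

Before proving the lemmata we show that the unrestricted equivalence
fails.

\subsection{CTL and Failure Trace Tests Are Incomparable}

\begin{theorem}
\label{th-false}
Under either conversion, some CTL formula is equivalent to no suite, and
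some finite-state test is equivalent to no CTL formula.
\end{theorem}

\begin{proof}
Consider
\begin{gather*}
p_-=(a;b;c;\pstop)\ch(a;b;d;\pstop),\qquad
p_+=a;\bigl((b;c;\pstop)\ch(b;d;\pstop)\bigr),\\
f_0=\EF(\lnot\EF a\land\EF c\land\EF d).
\end{gather*}
The two processes have the same full traces, so $p_-\simeq p_+$. Under
either conversion $p_+$ satisfies $f_0$, as witnessed by the state that
follows $a$. In the structures for $p_-$ only the initial state reaches
both $c$ and $d$, and it satisfies $\EF a$. So $f_0$ is not invariant.

Now consider the cyclic test $t=(a;a;t)\ch(b;\pass)$. The process
$a^n;b;\pstop$ passes $t$ iff $n$ is even. Under either conversion this
process becomes a single path labeled $u^nw$, with $u$ and $w$
independent of $n$. Path quantifiers have no effect on a single path. We
claim that, for every formula and every suffix $u'$ of $u$, the truth
value on $u'u^nw$ is eventually constant in $n$. The induction is
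immediate for atoms, Boolean connectives, and $\mathsf X$. For
$\mathsf U$, once the arguments have stabilized, the value on $u'u^nw$ is
a fixed monotone function of the value on $u^nw$. Taking $u'=u$ shows
that the latter is eventually constant, and then so is the former. Hence
no formula is equivalent to $t$.
\end{proof}

The conversion of formulae in \cite{bruda} relies on a lemma stating that
every test has a complementary test. However, if $p$ passes a test and
$q$ passes its complement, then $p\sqcap q$ passes both. Only tests with
a constant outcome can therefore have complements. In the other
direction, cyclic tests are handled in \cite{bruda} by infinite formulae
or by additional marks on actions, neither of which is available in CTL
over $\KK(p)$ or $\XX(p)$.

\begin{example}[Four requirements for a coffee machine]
Read the following formulae through $\XX$. The formula $\EF\coffee$ is
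equivalent to a test. The formula $\EF\coffee\land\EF\tea$ is monotone but
not additive, so it has a positive suite and no single test. The formula
$\EF\coffee\land\lnot\EF\tea$ is invariant but not monotone, so its suite
needs negation. Finally, $\AG(\coin\to\EF\coffee)$ has no suite at all.
It holds for $\coin;(\pstop\sqcap(\coffee;\pstop))$ and fails for
$(\coin;\pstop)\ch(\coin;\coffee;\pstop)$, and these machines have the
same failure traces.
\end{example}

\subsection{From Tests to Formulae}

\begin{lemma}
\label{l-test-aut}
A suite of finite-state tests can be converted in polynomial time into an
equivalent weak automaton. If such a suite agrees with some automaton on
all the finite-state processes, then the two also agree on all the
infinite-state ones.
\end{lemma}

\begin{proof}
For each state $u$ of the word automaton for $W(t)$ we create a state
$z_u$. If $u$ is accepting, its instruction is $\top$. Otherwise it is
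\[
\langle\tau\rangle z_u\ \lor\bigvee_{u\tr{\varepsilon}u'}z_{u'}\ \lor
\bigvee_{u\tr{a}u'}\langle a\rangle z_{u'}\ \lor
\bigvee_{u\tr{X}u'}\Bigl([\tau]\bot\land\bigwedge_{a\in X}[a]\bot\land z_{u'}\Bigr),
\]
split into single instructions. All the priorities are 1, so the
automaton is weak and Eve must win in finitely many steps. She can do so
iff some path of the process yields a word in $W(t)$. Boolean
combinations are handled by Proposition~\ref{p-aut}(1).

This construction is valid for all LTS. So the processes on which a suite
and an automaton disagree are accepted by an automaton. If there is such
a process then there is a finite one, by Proposition~\ref{p-aut}(2).
\end{proof}

\subsection{Deciding Invariance}

In this subsection and the next, $P$ is the property defined by a given
automaton, and running times refer to the size of that automaton and of
$A$.

\begin{lemma}
\label{l-criterion}
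$P$ is invariant if and only if the following two conditions hold:
\begin{enumerate}
\item[(a)] $P(q)\Leftrightarrow P(D_1(q))$ for all $q$;
\item[(b)] $P(q)\Leftrightarrow P(p\ch q)$ whenever $p\preceq q$ and $p$ is
unstable.
\end{enumerate}
\end{lemma}

\begin{proof}
We know that $q\simeq D_1(q)$. In (b), $q$ is unstable by
Definition~\ref{d-two}(ii), and $p\sqsubseteq q$, so $p\ch q\simeq q$. Both
conditions are thus necessary.

Assume (a) and (b), and let $p\simeq q$. Applying Lemma~\ref{l-chain} in
both directions gives a cycle
$r_0\preceq r_1\preceq\dots\preceq r_l=r_0$ of unstable processes that
contains $D_1(p)$ and $D_1(q)$. If $r\preceq r'$ and $r$ is unstable, then
$r\preceq r'\ch r''$ for any $r''$: just add the pair of initial states to
the relation. With indices modulo $l$, repeated use of (b) therefore
gives
\[
P(r_j)\ \Leftrightarrow\ P(r_{j-1}\ch r_j)\ \Leftrightarrow\
P(r_{j-2}\ch(r_{j-1}\ch r_j))\ \Leftrightarrow\ \cdots
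\]
We eventually reach the $\ch$-sum of all of $r_0,\dots,r_{l-1}$, which up
to bisimilarity does not depend on $j$. So $P$ has the same value on the
whole cycle, and (a) gives $P(p)\Leftrightarrow P(q)$.
\end{proof}

\begin{lemma}
\label{l-decide}
Whether $P$ is invariant, whether it is monotone, and whether it is
additive can be decided in exponential time.
\end{lemma}

\begin{proof}
We express the failure of each condition of Lemma~\ref{l-criterion} by an
automaton of polynomial size, and apply Proposition~\ref{p-aut}(2).

The transitions of $D_1(q)$ are described in $q$ by the programs
$\tau^*a\tau^*$ and $\tau^*$, followed by a check for stability if the
target has index 1. Substitution gives an automaton for
$\{q:P(D_1(q))\}$, and so one for the failure of (a).

For (b) we code two processes and a relation between them in one LTS $G$
with initial state $g$. Its labels are the triples $(\alpha,i,j)$ and the
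pairs $(\alpha,i)$, where $i,j\in\{1,2\}$. From $G$ we derive an LTS with
states $(x,0)$, $(x,1)$, and $(x,2)$ for each state $x$:
\begin{itemize}
\item a transition $x\tr{(\alpha,i,j)}y$ gives $(x,0)\tr{\alpha}(y,0)$,
$(x,i)\tr{\alpha}(y,1)$, and $(x,j)\tr{\alpha}(y,2)$;
\item a transition $x\tr{(\alpha,i)}y$ gives $(x,i)\tr{\alpha}(y,1)$.
\end{itemize}
Call $G$ \emph{good} if it meets two requirements. First, all the triples
leaving $g$ have $i=j=1$. Second, whenever $x$ is reachable from $g$ by
zero or more triples and $(x,0)$ is stable, we have
$\en((x,1))\cup\en((x,2))\subseteq\en((x,0))$. The second requirement is
a local condition checked at all the states reachable by triples, so an
automaton of polynomial size defines goodness.

If $G$ is good then $(g,0)\preceq(g,1)$. To see this, relate $(g,0)$ to
$\{(g,1)\}$, and relate $(x,0)$ to $\{(x,1),(x,2)\}$ for all $x$ reachable
by triples.

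Conversely, let $R$ witness $p\preceq q$. We build $G$ from the states of
$q$ and the tuples $(s,u_1,u_2)$ with $s\,R\,\{u_1,u_2\}$. The initial
state is $g=(p,q,q)$, and the transitions are:
\begin{itemize}
\item $(s,u_1,u_2)\tr{(\alpha,i,j)}(s',u'_1,u'_2)$ if $s\tr{\alpha}s'$,
$u_i\tr{\alpha}u'_1$, and $u_j\tr{\alpha}u'_2$, where we require $i=j=1$
if $u_1=u_2$;
\item $(s,u_1,u_2)\tr{(\alpha,i)}u'$ if $u_i\tr{\alpha}u'$;
\item $u\tr{(\alpha,1)}u'$ if $u\tr{\alpha}u'$.
\end{itemize}
By Definition~\ref{d-two}(ii), the map $((s,u_1,u_2),0)\mapsto s$ is a
bisimulation. The map that sends $((s,u_1,u_2),i)$ to $u_i$ for $i=1,2$,
and $(u,1)$ to $u$, is a bisimulation too: it preserves all the
transitions, and the pair labels supply every transition of $q$. Then $G$
is good by Definition~\ref{d-two}(i), and $(g,0)$ and $(g,1)$ are
bisimilar to $p$ and $q$.

So (b) fails iff there is a finite good $G$ in which $(g,0)$ is unstable
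and $P$ holds for exactly one of $(g,1)$ and $(g,0)\ch(g,1)$. Substitution
expresses this by an automaton of polynomial size. The fresh initial
state of the sum is represented by a fourth index, which has the outgoing
transitions of indices 0 and 1.

Finally, $p\sqsubseteq q$ iff $p\sqcap q\simeq q$. Hence $P$ is monotone iff
it is invariant and $P(p)$ always implies $P(p\sqcap q)$. By (T1)--(T3),
this implication and additivity can be checked by going through all the
pairs of types.
\end{proof}

\subsection{From Formulae to Tests}

We now assume that $P$ is invariant, so the order, grouping, and
repetition of terms in an internal choice do not affect $P$. For each
process $q$ we collect the processes that make no difference once $q$ is
present, along with their failure traces:
\[
I_q=\{p:\ P(p\sqcap q\sqcap r)\Leftrightarrow P(q\sqcap r)\text{ for all }r\},
\qquad F_q=\bigcup_{p\in I_q}\FT(p).
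\]
Our tests will look for a failure trace outside $F_q$.

\begin{lemma}
\label{l-ideal}
The set $I_q$ contains $q$, is closed under $\sqcap$, and is downward
closed under $\sqsubseteq$. Whether $p\in I_q$ depends only on $\tp(p)$ and
$\tp(q)$, and can be computed from them in exponential time.
\end{lemma}

\begin{proof}
That $q\in I_q$ follows from invariance. If $p,p'\in I_q$, then
\[
P(p\sqcap p'\sqcap q\sqcap r)\Leftrightarrow P(p'\sqcap q\sqcap r)
\Leftrightarrow P(q\sqcap r).
\]
If $p'\sqsubseteq p$ and $p\in I_q$, then
\[
P(p'\sqcap q\sqcap r)\Leftrightarrow P(p\sqcap p'\sqcap q\sqcap r)
\Leftrightarrow P(p\sqcap q\sqcap r)\Leftrightarrow P(q\sqcap r).
\]
The last claim follows from (T1)--(T3), since it is enough to try one $r$
of each type.
\end{proof}

The type graph is a nondeterministic word automaton for $F_q$. It has
exponential size, so determinization could cost a second exponential. The
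next lemma shows that it does not.

\begin{lemma}
\label{l-dfa}
A deterministic finite automaton for $F_q$ can be computed from $\tp(q)$
in exponential time.
\end{lemma}

\begin{proof}
Let $V_v$ be the set $\post_v(\{\tp(p):p\in I_q\})$, computed in the type
graph $\mathcal N$. We first show that
\begin{equation}
\label{e-lift}
V_v=\{\tp(s):s\in\post_v(p)\text{ for some }p\in I_q\}.
\end{equation}
By (T1), a type enables in $\mathcal N$ the same labels as any process of
that type. So a path of a process and its image in $\mathcal N$ yield the
same words, which proves the inclusion from right to left. For the other
inclusion we lift paths backward. Suppose that $T\tr{\alpha}T'$ and that
$r'$ is any process of type $T'$. Choose $r$ of type $T$ with an
$\alpha$-successor of type $T'$. By (T2), $r\ch(\alpha;r')$ has type $T$,
and it has $r'$ as an $\alpha$-successor. Repeating this step realizes any
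path of $\mathcal N$ in a process. If the path starts at the type of a
member of $I_q$, this process is in $I_q$ by Lemma~\ref{l-ideal}. This
proves (\ref{e-lift}).

Thus $F_q=\{v:V_v\neq\emptyset\}$, and the sets $V_v$ are the reachable
states of the subset construction on $\mathcal N$. It remains to count
them. We claim that \emph{if $v$ is empty or ends with an action, and
$V_v\ne\emptyset$, then $V_v=\post_\varepsilon(T)$ for a single type $T$.}

Replacing consecutive refusals by their union does not change $\post_v$,
so we assume that each refusal in $v$ is followed by an action. By
(\ref{e-lift}) and closure under $\sqcap$, there is one $p\in I_q$ such
that $U=\post_v(p)$ contains states of all the types in $V_v$. Let $k$ be
the number of states of $p$. Then $(U,0)\in\post_v(D_k(p))$. Indeed, a
$\tau$ step leads to $(\post_\varepsilon(p),0)$. From $(\post_w(p),0)$ an
action $a$ leads to $(\post_{wa}(p),0)$, and a factor $Xa$ is read by
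passing through the stable state $(\post_{wX}(p),1)$.

Add to $D_k(p)$ a copy of $p$ and a fresh state $r$, with
$\tau$-transitions from $(U,0)$ to $r$ and from $r$ to every member of
$U$. Call the result $p'$. By (\ref{e-sound}), a path that reaches $(U,0)$
while yielding $w$ can enter the copy of $p$ only at a state in
$\post_w(p)$. So $p'\sqsubseteq p$, and hence $p'\in I_q$. Since
$r\in\post_v(p')$, the type $T=\tp(r)$ belongs to $V_v$. Every member of
$V_v$ is a $\tau$-successor of $T$, and $V_v$ is closed under
$\tau$-transitions. This proves the claim.

Any other word has the form $vX_1\cdots X_l$, where $v$ is empty or ends
with an action. Its set is determined by $V_v$ and
$X_1\cup\dots\cup X_l$. If there are $m$ types, the subset construction
therefore reaches at most $(m+1)(2^{|A|}+1)$ sets.
\end{proof}

We complement this automaton and apply Proposition~\ref{p-tests}. This
gives a finite-state test $t_q$, depending only on $\tp(q)$, that $p$
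passes iff $\FT(p)\not\subseteq F_q$. We say that $I_q$ is \emph{closed} if
$\FT(p)\subseteq F_q$ implies $p\in I_q$. In this case $p$ passes $t_q$ iff
$p\notin I_q$.

\begin{lemma}
\label{l-suite}
The invariant property $P$ is defined by a suite if and only if every
$I_q$ is closed. In that case a suite of finite-state tests for $P$ can
be computed in exponential time. It can be chosen positive if $P$ is
monotone, and it can be chosen to be a single test if $P$ is additive.
\end{lemma}

\begin{proof}
Suppose that a suite defines $P$, and let $\FT(p)\subseteq F_q$. Each test
of the suite that $p$ passes is passed on account of one failure trace,
and so is passed by some member of $I_q$. Let $p'\in I_q$ be the internal
choice of $q$ and these finitely many members. For all $r$ the processes
$p\sqcap p'\sqcap q\sqcap r$ and $p'\sqcap q\sqcap r$ pass the same tests of
the suite. Hence $p\sqcap p'\in I_q$, and so $p\in I_q$.

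Conversely, suppose that every $I_q$ is closed. Let $\mathcal T$ be the
finite set of the tests $t_q$, and let $S(p)$ be the set of those that $p$
passes. A process $q$ does not pass $t_q$. So $S(p)\subseteq S(q)$ implies
$p\in I_q$, and taking $r=q$ we obtain
\begin{equation}
\label{e-absorb}
S(p)\subseteq S(q)\quad\Longrightarrow\quad
\bigl(P(p\sqcap q)\Leftrightarrow P(q)\bigr).
\end{equation}
If $S(p)=S(q)$, two uses of (\ref{e-absorb}) give
$P(p)\Leftrightarrow P(q)$. Therefore $P$ is defined by
\[
\bigvee_{p\in P}\Bigl(\bigwedge_{t\in S(p)}t\ \land
\bigwedge_{t\in\mathcal T\setminus S(p)}\lnot t\Bigr).
\]
By Lemma~\ref{l-ideal}, $S(p)$ can be computed from $\tp(p)$. One
disjunct per type is thus enough, and the suite is built in exponential
time.

If $P$ is monotone, then $P(p)$ and $S(p)\subseteq S(q)$ imply $P(q)$ by
(\ref{e-absorb}), so the negated tests can be dropped. Suppose finally
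that $P$ is additive. If $P$ holds for all the processes we use the test
$\pass$. Otherwise take $q\notin P$. Then $p\in I_q$ iff
$P(p)\lor P(r)\Leftrightarrow P(r)$ for all $r$, that is, iff $p\notin P$.
So $t_q$ defines $P$.
\end{proof}

\begin{lemma}
\label{l-weak}
If the invariant property $P$ is defined by a weak automaton, then every
$I_q$ is closed.
\end{lemma}

\begin{proof}
Let $\FT(p)\subseteq F_q$, and take $p'$ and $p^\circ$ from
Lemma~\ref{l-approx}. Each of the finitely many full traces of $p^\circ$
is a failure trace of some member of $I_q$. So $p^\circ$ lies below the
internal choice of these members, and $p^\circ\in I_q$ by
Lemma~\ref{l-ideal}. The same lemma gives $p'\in I_q$, since the types are
equal, and then $p\in I_q$, since $p\simeq p'$.
\end{proof}

\begin{example}[The hypotheses of Theorem~\ref{th-main}(2) are needed]
\label{ex-sharp}
Let $r=(\tau;\pstop)\ch(a;r)$, $r_0=\pstop$, and
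$r_{n+1}=(\tau;\pstop)\ch(a;r_n)$. Then $\FT(r)$ is the increasing union of
the sets $\FT(r_n)$, so every suite has the same value on $r$ and on $r_n$
for large $n$. Each of the following formulae holds for $r$ and for no
$r_n$, and so has no suite.
\begin{itemize}
\item The CTL formula $\EG a$ read through $\KK$. It is invariant, since a
finite process satisfies it iff it has the trace $a^n$ for every $n$.
\item The CTL* formula $\mathsf{EGF}\,a$ read through $\XX$. It is
invariant, since a finite process satisfies it iff it has traces with
arbitrarily many occurrences of $a$.
\item The CTL formula $\EG(\Delta\lor a)$ read through $\XX$. On the
processes without $\tau$-cycles it agrees with the first formula, and so
is invariant among them.
\end{itemize}
Thus Item~2 does not extend to $\KK$, to CTL*, or to a setting that
excludes divergence.
\end{example}

For automata that are not weak, closedness has to be checked.

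\begin{lemma}
\label{l-closed}
For invariant $P$, whether every $I_q$ is closed can be decided in
exponential time.
\end{lemma}

\begin{proof}
We go through the types of $q$, and through the types $T$ of the processes
outside $I_q$. For each pair we must decide whether some process of type
$T$ has all its failure traces in $F_q$. As $F_q$ is a union of sets of
the form $\FT(p)$, it is equivalent to ask that all its full traces be in
$F_q$.

Let $\mathcal A_T$ be an automaton of polynomial size for ``the type is
$T$''. Suppose that a suitable process exists, and unfold it into a tree.
At each node keep the successors chosen by a positional winning strategy
of Eve for $\mathcal A_T$, of which there is at most one per automaton
state. Also keep one successor for each enabled label, and delete the
rest. The resulting tree has polynomial degree and is still accepted by
$\mathcal A_T$. Its nodes enable the same labels as before, so its full
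traces are in $F_q$.

We code such trees as trees of fixed polynomial arity, padded with dummy
nodes, where each node is labeled with the list of labels of its outgoing
transitions. A deterministic top-down automaton checks the full traces by
running the automaton of Lemma~\ref{l-dfa} along every path. Its product
with the nondeterministic version of $\mathcal A_T$ has exponential size
and polynomially many priorities. By Proposition~\ref{p-aut}(3) its
nonemptiness can be decided in exponential time. If it is nonempty then
it accepts a regular tree, which is the unfolding of a suitable finite
process.
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}
\label{p-lower}
\leavevmode
\begin{enumerate}
\item \textup{\cite{eh,vs}} Satisfiability is EXPTIME-hard for CTL and
2EXPTIME-hard for CTL*.
\item \textup{\cite{tardos}} There are $\delta>0$ and, for infinitely many
$m$, monotone Boolean functions $\varphi_m$ of $m$ variables that have
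Boolean circuits of size $m^{O(1)}$ but no monotone circuits of size less
than $2^{m^\delta}$.
\end{enumerate}
\end{proposition}

\begin{lemma}
\label{l-hard}
The five problems of Theorem~\ref{th-main}(3) are EXPTIME-hard for CTL and
the $\mu$-calculus, and 2EXPTIME-hard for CTL*, under either conversion.
\end{lemma}

\begin{proof}
Let $g$ be a CTL or CTL* formula over a set $B$ of propositions. The
alphabet consists of $B$ and the fresh actions $a,b,c,d,e,\go$. Let $\ell$
be $\Delta$ for $\XX$, and $\go$ for $\KK$. We obtain $g'$ from $g$ by
replacing each proposition $x$ with $\EX x$ and restricting the path
quantifiers of $g$ to states labeled $\ell$. In CTL we do so by conjoining
$\ell$ to the arguments of $\mathsf{EX}$, $\mathsf{EG}$, and $\mathsf{EU}$.
In CTL* we replace $\E\psi$ with $\E(\mathsf G\ell\land\psi)$. With $f_0$,
$p_-$, and $p_+$ as in Theorem~\ref{th-false}, put
\[
g''=\ell\land g'\land\lnot\E\bigl(\ell\until(\ell\land\lnot\EX\ell)\bigr),
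\qquad f=(\EF g'')\land f_0 .
\]

Suppose that a state of some Kripke structure satisfies $g''$. The states
reachable from it along paths labeled $\ell$ throughout form a total
structure. If we let $x$ hold where $\EX x$ held, this structure is a model
of $g$. So if $g$ is unsatisfiable, then $f$ is equivalent to the test
$\pstop$ and all five answers are positive.

If $g$ is satisfiable then it has a finite model, which we turn into a
process $r$. For $\XX$ we label the edges with $\tau$, and add
$s\tr{x}\pstop$ for each proposition $x$ true at $s$. For $\KK$ we label
the edges with $\go$, and add $s\tr{\go}(x;\pstop)$ for each such $x$. Then
$g''$ holds at $r$ in $\XX(r)$, respectively at $\langle r,\go\rangle$ in
$\KK(r)$. The processes $(e;r)\ch p_+$ and $(e;r)\ch p_-$ have the same full
traces. The first satisfies $f$, and the second does not satisfy $f_0$.
So $f$ is not invariant and all five answers are negative.

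Both complexity classes are closed under complement, so
Proposition~\ref{p-lower}(1) gives the result for CTL and CTL*. The
result for the $\mu$-calculus follows by translating CTL into automata.
\end{proof}

The last lemma rests on a difference in the treatment of refusals. A
formula can use negation while evaluating a monotone condition on the set
of refused actions, whereas a test is in effect a monotone circuit.

\begin{lemma}
\label{l-size}
For each function $\varphi_m$ of Proposition~\ref{p-lower}(2) there is a
CTL formula of size $m^{O(1)}$ that, read through $\XX$, is equivalent to
a test, and for which every equivalent suite has $2^{m^{\Omega(1)}}$ states
in total.
\end{lemma}

\begin{proof}
Let $A=\{a_1,\dots,a_m\}$, and regard $\varphi_m$ as a function on the
subsets of $A$. Using one subformula for each gate of a small circuit for
$\varphi_m$, we write
\[
f_m=\E\Bigl(\Delta\until\bigl(\Delta\land\lnot\EX\Delta\land
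\varphi_m(\lnot\EX a_1,\dots,\lnot\EX a_m)\bigr)\Bigr).
\]
This says that internal steps lead to a stable state $s$ with
$\varphi_m(A\setminus\en(s))=1$. Since $\varphi_m$ is monotone, it holds iff
some one-letter word $X$ with $\varphi_m(X)=1$ is a failure trace. So $f_m$
is equivalent to a test.

Take an equivalent suite with $M$ states in total, where we may assume
that $M$ is finite. For $Y\subseteq A$ let $r_Y$ be the stable process with
an $a$-transition to $\pstop$ for each $a\notin Y$. Let $q$ be the internal
choice of all the $r_Y$ with $\varphi_m(Y)=0$, and let $\mathcal T$ be the
set of tests in the suite that $q$ does not pass. Then
\begin{equation}
\label{e-mono}
\varphi_m(Y)=1\quad\text{iff}\quad r_Y\text{ passes some test in }\mathcal T .
\end{equation}
Indeed, if $\varphi_m(Y)=0$ then $r_Y\sqsubseteq q$. If $\varphi_m(Y)=1$ then
$f_m$ separates $r_Y\sqcap q$ from $q$. Some test of the suite then does
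too, and this test is passed by $r_Y$ and not by $q$.

Fix $t\in\mathcal T$, and consider its word automaton from
Proposition~\ref{p-tests}. Let $Q(Y)$ be the set of states reachable from
the initial state by $\varepsilon$-transitions and by refusals contained in
$Y$. Each of these transitions is available under a conjunction of
conditions $a\in Y$. By transitive closure, membership in $Q(Y)$ has
monotone circuits of size $(M+m)^{O(1)}$. Let $H_a$ be the set of states
with an $a$-transition to a test that $\pstop$ passes; it does not depend
on $Y$. Then $r_Y$ passes $t$ iff $Q(Y)$ contains an accepting state or
meets $H_a$ for some $a\notin Y$.

Now consider the following monotone condition: $Q(Y)$ contains an
accepting state, or $Q(Y\setminus\{a\})$ meets $H_a$ for some $a\in A$. It
holds if $r_Y$ passes $t$. If it holds, then $r_{Y'}$ passes $t$ for some
$Y'\subseteq Y$. By (\ref{e-mono}) and the monotonicity of $\varphi_m$, the
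disjunction of these conditions over $t\in\mathcal T$ computes
$\varphi_m$. Hence $(M+m)^{O(1)}\geq2^{m^\delta}$, as required.
\end{proof}

\section{Conclusions}
\label{s-concl}

CTL and failure trace tests are incomparable (Theorem~\ref{th-false}), but
a constructive equivalence does hold between suites of finite-state tests
and the invariant part of the alternation-free $\mu$-calculus
(Theorem~\ref{th-main}). The mixed specifications proposed in
\cite{bruda} can thus be handled as follows. Finite-state tests can
always be converted, in polynomial time, into alternation-free formulae.
A CTL formula can be given to an algorithm that either returns equivalent
tests or establishes that there are none, and the complexity of this
decision is that of CTL satisfiability.

The choice of conversion into Kripke structures turns out to matter.
Under $\XX$ every invariant CTL formula has a suite. Under $\KK$ some
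invariant formulae do not (Example~\ref{ex-sharp}), although the decision
problems have the same complexity.

We have treated may testing over finite alphabets only, and we have not
characterized the tests that have an equivalent in CTL itself. Our bounds
on the size of the tests agree only up to a polynomial in the exponent,
and the lower bound uses shared subformulae and growing alphabets. It
would be interesting to know whether it survives without them.

\end{document}
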